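# A short proof of the optimality conditions for truncated Huber loss SVM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Shao characterized the local minimizers of the support vector machine with truncated Huber loss ($L_{th}$-SVM) by P-stationarity, with an explicit range for the proximal parameter. Their proof uses limiting subdifferentials, a closed form of the proximal operator and a long case analysis. We derive both directions from two elementary lemmas of a few lines each. The first describes the local minimizers of a truncated sum, and it applies both to the SVM and to the proximal problem. The second is a quadratic lower bound obtained by completing a square. The argument also removes a hypothesis from the necessary condition and replaces four parameter thresholds by one formula, whose range contains the original range. The support vector bounds and the optimality of limits of $L_{th}$-ADMM follow as consequences.

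**Keywords:** Truncated Huber loss; P-stationary point; Local minimizer; $L_{th}$ proximal operator; $L_{th}$ support vectors

## 1. Introduction

The support vector machine (SVM) of Cortes and Vapnik [1] fits a hyperplane $\langle\mathbf w,\mathbf x\rangle+b=0$ to labelled samples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,1\}$, $i\in[m]:=\{1,\dots,m\}$. With a loss $\ell$ and a penalty $\gamma>0$, its soft-margin form is

$$\min_{\mathbf w\in\mathbb R^n,\ b\in\mathbb R}\ \frac12\|\mathbf w\|^2+\gamma\sum_{i=1}^m\ell\big(1-y_i(\langle\mathbf w,\mathbf x_i\rangle+b)\big).\tag{1}$$

Truncating a convex loss limits the influence of outliers. It also destroys convexity, so one needs a usable test for local optimality.

### 1.1. Truncated Huber loss SVM

Fix $\delta\in(0,2)$ and let

$$H(t)=H_\delta(t):=\begin{cases}0,&t\le 0,\\ t^2/(2\delta),&0<t\le\delta,\\ t-\delta/2,&t>\delta.\end{cases}\tag{2}$$

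This function is convex and differentiable, with $H'(t)=\min\{1,\max\{0,t/\delta\}\}$. The truncated Huber loss of Wang and Shao [2] is

$$\ell_{th}(t)=\min\{H(t),1\},\tag{3}$$

and $L_{th}$-SVM is problem (1) with $\ell=\ell_{th}$. Put $c:=1+\delta/2$. Then $H<1$ to the left of $c$, $H>1$ to the right of $c$, and $H(c)=H'(c)=1$. In particular, $\ell_{th}$ is differentiable except at $c$.

The main theorem of [2], stated there as Theorems 3.1 and 3.2, has two parts. A local minimizer at which no argument of the loss equals $c$ is P-stationary for all parameters in an explicit interval. Conversely, every P-stationary point is a local minimizer.

### 1.2. Contributions

(C1) We give a short, self-contained proof of both parts, see Theorems 3.1 and 3.2. The whole argument is in Appendices A.1–A.4. It uses only ordinary derivatives and the tangent inequality for convex functions, and it never computes the proximal operator.

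(C2) The proof gives slightly more than the original statement. The hypothesis at $c$ holds automatically, and the four thresholds of [2] can be replaced by the single expression (10).

(C3) We recover the support vector bounds and the result on limits of $L_{th}$-ADMM from [2], see Theorems 4.1 and 4.2. These are not needed for (C1).

### 1.3. Organization

Section 2 reviews earlier proofs and the ideas that we borrow. Section 3 states the two lemmas and the optimality conditions, Section 4 gives their consequences, and Section 5 concludes. All proofs are in the Appendix.

## 2. Related work

The relevant literature falls into two groups, according to how it treats a truncated loss.

- The first group computes the proximal operator and then examines its pieces. This approach was taken for the $L_{0/1}$ loss [3], the ramp loss [4], the truncated Huber loss [2], the slide loss [5] and, in 2026, a hybrid truncated loss [6]. In [2], the proximal formula takes nine cases. Necessity takes seven more, together with a generalized Fermat rule. Sufficiency takes another six, together with an explicitly constructed neighborhood.

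- The second group regards the objective as a minimum of finitely many convex functions [7–10]. The closest result is due to Dao and Tam [7, Proposition 5.2]. They show that the local minimizers of such a function are the points that minimize all active pieces, and that fixed points of its proximal operator are local minimizers. The observation that minimizers avoid the truncation point is also old; see Nikolova [11] for truncated quadratics.

Our proof takes the second viewpoint. Lemma 3.1 is a smooth instance of the active-piece principle, and Lemma 4.1 uses the piece-by-piece computation of proximal points from [7]. We prove both in full, but claim neither idea as new. Quadratic lower bounds are likewise the standard way to express proximal subgradients [12, Chapter 8]. What we add is the use of one lemma for both the SVM and its proximal problem, and the explicit bound of Lemma 3.2, which gives the whole parameter range of [2] in one step.

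## 3. Optimality conditions of $L_{th}$-SVM

Let $G\in\mathbb R^{m\times n}$ have rows $y_i\mathbf x_i^\top$, let $\mathbf y:=(y_1,\dots,y_m)^\top$, let $\mathbf 1$ be the all-ones vector, and put $L_{th}(\mathbf h):=\sum_i\ell_{th}(h_i)$. As in [2], we write $L_{th}$-SVM as

$$\min_{\mathbf w,b,\mathbf h}\ \frac12\|\mathbf w\|^2+\gamma L_{th}(\mathbf h)\quad\text{s.t.}\quad\mathbf h+G\mathbf w+b\mathbf y=\mathbf 1.\tag{4}$$

The constraint makes $\mathbf h$ a continuous function of $(\mathbf w,b)$. Hence a feasible point is a local minimizer of (4) exactly when $(\mathbf w,b)$ is a local minimizer of

$$F(\mathbf w,b):=\frac12\|\mathbf w\|^2+\gamma L_{th}(\mathbf 1-G\mathbf w-b\mathbf y).$$

At a feasible point with all $h_i\ne c$, the chain rule gives

$$\nabla F(\mathbf w,b)=\big(\mathbf w+G^\top\boldsymbol\alpha;\ \langle\mathbf y,\boldsymbol\alpha\rangle\big),\qquad\text{where }\boldsymbol\alpha=-\gamma\nabla L_{th}(\mathbf h).\tag{5}$$

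### 3.1. Truncated sums

**Lemma 3.1** (*Local Minimizers of a Truncated Sum*). *Let $f:\mathbb R^N\to\mathbb R$ be convex and differentiable, let $a_1,\dots,a_m:\mathbb R^N\to\mathbb R$ be nonconstant affine functions, and let $\Phi:=f+\gamma\sum_i\ell_{th}\circ a_i$. Then $\mathbf v$ is a local minimizer of $\Phi$ if and only if $a_i(\mathbf v)\ne c$ for all $i$ and $\nabla\Phi(\mathbf v)=\mathbf 0$.*

The lemma applies to $F$, because the coefficient of $b$ in the $i$th affine function is $-y_i\neq0$.

### 3.2. $L_{th}$ proximal operator

**Definition 3.1** (*$L_{th}$ Proximal Operator*). For $\kappa>0$ and $\mathbf z\in\mathbb R^m$, the set $\operatorname{prox}_{\kappa\gamma L_{th}}(\mathbf z)$ consists of the global minimizers of $\mathbf u\mapsto\kappa\gamma L_{th}(\mathbf u)+\frac12\|\mathbf u-\mathbf z\|^2$.

Expanding the square and dividing by $\kappa$ shows that $\mathbf h^*\in\operatorname{prox}_{\kappa\gamma L_{th}}(\mathbf h^*-\kappa\boldsymbol\alpha^*)$ if and only if $\mathbf h^*$ is a global minimizer of

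$$Q(\mathbf u):=\langle\boldsymbol\alpha^*,\mathbf u-\mathbf h^*\rangle+\frac1{2\kappa}\|\mathbf u-\mathbf h^*\|^2+\gamma L_{th}(\mathbf u).\tag{6}$$

Lemma 3.1 applies to $Q$ as well, with $a_i(\mathbf u)=u_i$. To certify a global minimum of $Q$, we use the following inequality.

**Lemma 3.2** (*Quadratic Lower Bound*). *Suppose that $t\ne c$ and $\lambda>0$ satisfy $\lambda H'(t)^2\le2|1-H(t)|$. Then*

$$\ell_{th}(t+d)-\ell_{th}(t)-\ell_{th}'(t)\,d+\frac{d^2}{2\lambda}\ge0\qquad\text{for all }d\in\mathbb R.\tag{7}$$

### 3.3. First-order optimality conditions

**Definition 3.2** (*P-stationary Point* [2]). A point $(\mathbf w^*;b^*;\mathbf h^*)$ is P-stationary for (4) with parameter $\kappa>0$ if some $\boldsymbol\alpha^*\in\mathbb R^m$ satisfies

$$\begin{cases}\mathbf w^*+G^\top\boldsymbol\alpha^*=\mathbf 0,\\ \langle\mathbf y,\boldsymbol\alpha^*\rangle=0,\\ \mathbf h^*+G\mathbf w^*+b^*\mathbf y=\mathbf 1,\\ \mathbf h^*\in\operatorname{prox}_{\kappa\gamma L_{th}}(\mathbf h^*-\kappa\boldsymbol\alpha^*).\end{cases}\tag{8}$$

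With the convention $\min\emptyset=+\infty$, the threshold in [2] is $\kappa^*:=\min\{\kappa_1^*,\kappa_2^*,\kappa_3^*,\kappa_4^*\}$, where

$$\begin{aligned}\kappa_1^*&:=\min_{i:\,h_i^*>c}\frac{2(h_i^*-c)}{\gamma},&\kappa_2^*&:=\min_{i:\,\delta<h_i^*<c}\frac{2(c-h_i^*)}{\gamma},\\ \kappa_3^*&:=\min_{i:\,h_i^*>\sqrt{2\delta}}\frac{(h_i^*)^2-2\delta}{2\gamma},\quad&\kappa_4^*&:=\min_{i:\,0<h_i^*<\sqrt{2\delta}}\frac{2\delta^2-\delta(h_i^*)^2}{\gamma(h_i^*)^2}.\end{aligned}\tag{9}$$

We need (9) only for comparison. Our threshold is

$$\widehat\kappa:=\min_{i:\,h_i^*>0}\ \frac{2\,|1-H(h_i^*)|}{\gamma\,H'(h_i^*)^2}.\tag{10}$$

**Theorem 3.1** (*First-Order Necessary Condition*). *Let $\gamma>0$ and $\delta\in(0,2)$, and let $(\mathbf w^*;b^*;\mathbf h^*)$ be a local minimizer of (4). Then no $h_i^*$ equals $c$, we have $\widehat\kappa>0$, and the point is P-stationary for every real $\kappa$ with $0<\kappa\le\widehat\kappa$. Moreover, $\widehat\kappa\ge\kappa^*$.*

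**Theorem 3.2** (*First-Order Sufficient Condition*). *Let $\gamma>0$ and $\delta\in(0,2)$, and suppose that (8) holds for some $\kappa>0$ and $\boldsymbol\alpha^*$. Then $(\mathbf w^*;b^*;\mathbf h^*)$ is a local minimizer of (4). Moreover, no $h_i^*$ equals $c$, and $\boldsymbol\alpha^*=-\gamma\nabla L_{th}(\mathbf h^*)$.*

These statements contain Theorems 3.1 and 3.2 of [2]. The condition that no $h_i^*$ equals $c$ is assumed in the first of those theorems, whereas here it is a conclusion.

## 4. Consequences for the fast algorithm

Throughout this section, $\lambda:=\kappa\gamma$ and $D:=\delta+\lambda$.

### 4.1. $L_{th}$ support vectors

**Theorem 4.1** (*$L_{th}$ Support Vectors*). *Suppose that (8) holds, and let $V:=\{i:0<h_i^*<c\}$. Then $\alpha_i^*\ne0$ exactly for $i\in V$, and $\mathbf w^*=-\sum_{i\in V}\alpha_i^*y_i\mathbf x_i$. For $i\in V$,*

$$y_i(\langle\mathbf w^*,\mathbf x_i\rangle+b^*)\in\begin{cases}\big[(\lambda-\delta)/2,\ 1\big),&D<2,\\ \big[1-\sqrt{2\delta^2/D},\ 1\big),&D\ge2.\end{cases}\tag{11}$$

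These are the bounds of [2, Theorems 4.1 and 4.2]. For $D<2$, the two groups of support vectors listed there are the indices of $V$ with $h_i^*<\delta$ and with $h_i^*\ge\delta$.

### 4.2. $L_{th}$-ADMM framework

The algorithm is defined through the closed form of the proximal operator, so we now derive that formula. Let $H_D$ be (2) with $D$ in place of $\delta$, and put

$$p(z):=z-\lambda H_D'(z),\qquad\tau:=\begin{cases}1+D/2,&D<2,\\ \sqrt{2D},&D\ge2.\end{cases}$$

Thus $\tau$ is the unique solution of $H_D(\tau)=1$.

**Lemma 4.1** (*Closed Form of the Proximal Operator*). *The set of global minimizers of $u\mapsto\lambda\ell_{th}(u)+\frac12(u-z)^2$ is $\{p(z)\}$ if $z<\tau$, is $\{p(z),z\}$ if $z=\tau$, and is $\{z\}$ if $z>\tau$.*

Fix $\mu,\nu>0$ and take $\kappa=1/\nu$. One step of the $L_{th}$-ADMM of [2] forms

$$\mathbf s^k:=\mathbf 1-G\mathbf w^k-b^k\mathbf y-\kappa\boldsymbol\alpha^k,\qquad J_k:=\{i:0<s_i^k<\tau\}\cup\{i:s_i^k=\tau,\ \alpha_i^k\ne0\}.$$

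Write $J=J_k$ and $\bar J=[m]\setminus J$, let these subscripts select rows, and let $p$ act entrywise. With the residual $\boldsymbol\zeta^k:=\mathbf h^k+G\mathbf w^k+b^k\mathbf y-\mathbf 1$, the updates are

$$\begin{aligned}&\mathbf h_J^{k+1}=p(\mathbf s_J^k),\qquad\mathbf h_{\bar J}^{k+1}=\mathbf s_{\bar J}^k,\\ &(I+\nu G_J^\top G_J)\mathbf w^{k+1}=\nu G_J^\top(\mathbf 1-\mathbf h^{k+1}-b^k\mathbf y-\kappa\boldsymbol\alpha^k)_J,\\ &b^{k+1}=\langle\mathbf y,\ \mathbf 1-\mathbf h^{k+1}-G\mathbf w^{k+1}-\kappa\boldsymbol\alpha^k\rangle/m,\\ &\boldsymbol\alpha_J^{k+1}=\boldsymbol\alpha_J^k+\mu\nu\boldsymbol\zeta_J^{k+1},\qquad\boldsymbol\alpha_{\bar J}^{k+1}=\mathbf 0.\end{aligned}\tag{12}$$

### 4.3. Convergence analysis

As in [2, Theorem 4.3], convergence of the iterates is a hypothesis of the next result.

**Theorem 4.2** (*Limits of $L_{th}$-ADMM*). *If the iterates (12) converge to $(\mathbf w^*;b^*;\mathbf h^*;\boldsymbol\alpha^*)$, then (8) holds with $\kappa=1/\nu$, and $(\mathbf w^*;b^*;\mathbf h^*)$ is a local minimizer of (4).*

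**Remark 4.1.** For $D<2$, the working set displayed in [2] has the cutoff $1+\lambda/2$. We read this as a misprint for $\tau$, the value required by the proximal formula there. The correction is necessary. Take $m=n=1$, $x_1=0$, $y_1=1$, $\delta=1/2$ and $\lambda=1/4$. With the cutoff $9/8$, the point $(w;b;h;\alpha)=(0;-1/5;6/5;0)$ has an empty working set and is fixed by (12), although $\partial F/\partial b=-\gamma\neq0$ there.

## 5. Conclusion

The SVM objective $F$ and the proximal objective $Q$ are truncated sums of the same kind. Their local minimizers avoid the truncation point and are characterized by a vanishing gradient. This gives sufficiency at once. Completing one square then gives necessity, on a parameter range that contains the range of Wang and Shao.

## Appendix. Proofs of all theorems

### A.1. Proof of Lemma 3.1

For $S\subseteq[m]$, the function

$$\Phi_S:=f+\gamma\sum_{i\in S}H\circ a_i+\gamma(m-|S|)$$

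is convex and differentiable, and $\Phi_S\ge\Phi$ by (3). Take $S=\{i:a_i(\mathbf v)<c\}$.

If no $a_i(\mathbf v)$ equals $c$, then $\Phi=\Phi_S$ near $\mathbf v$. By convexity, $\mathbf v$ is then a local minimizer exactly when $\nabla\Phi(\mathbf v)=\mathbf 0$.

If $a_j(\mathbf v)=c$ for some $j$, then both $\Phi_S$ and $\Phi_{S\cup\{j\}}$ lie above $\Phi$ and equal it at $\mathbf v$. Were $\mathbf v$ a local minimizer of $\Phi$, it would be a local minimizer of both, and both gradients would vanish at $\mathbf v$. But these gradients differ by $\gamma H'(c)\nabla a_j\ne\mathbf 0$. □

### A.2. Proof of Lemma 3.2

Let $g$ be either $H$ or the constant $1$, and put $A:=g(t)-\ell_{th}(t)$ and $B:=g'(t)-\ell_{th}'(t)$. Since $g$ lies above its tangent at $t$, completing the square gives

$$g(t+d)-\ell_{th}(t)-\ell_{th}'(t)\,d+\frac{d^2}{2\lambda}\ \ge\ A+Bd+\frac{d^2}{2\lambda}\ \ge\ A-\frac\lambda2B^2.$$

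One choice of $g$ coincides with $\ell_{th}$ near $t$ and has $A=B=0$. The other has $A=|1-H(t)|$ and $B^2=H'(t)^2$. So the right side is nonnegative for both choices, and taking the minimum over $g$ gives (7). □

### A.3. Proof of Theorem 3.1

By Lemma 3.1 applied to $F$, no $h_i^*$ equals $c$ and $\nabla F(\mathbf w^*,b^*)=\mathbf 0$. In particular, $\widehat\kappa>0$. Put $\boldsymbol\alpha^*:=-\gamma\nabla L_{th}(\mathbf h^*)$. Then (5) and feasibility give the first three lines of (8).

Let $0<\kappa\le\widehat\kappa$. The hypothesis of Lemma 3.2 holds for $\lambda=\kappa\gamma$ and every $t=h_i^*$, by (10) and because $H'(t)=0$ for $t\le0$. Summing (7) over $i$ with $d=u_i-h_i^*$ and multiplying by $\gamma$ gives $Q(\mathbf u)-Q(\mathbf h^*)\ge0$ for all $\mathbf u$. This is the last line of (8).

Finally, (2) gives

$$\frac{2|1-H(t)|}{H'(t)^2}=\begin{cases}2|t-c|,&t>\delta,\\ (2\delta^2-\delta t^2)/t^2,&0<t\le\delta.\end{cases}$$

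Since $\delta<\sqrt{2\delta}$, every term of (10) occurs in one of the minima $\kappa_1^*,\kappa_2^*,\kappa_4^*$. Hence $\widehat\kappa\ge\kappa^*$. □

### A.4. Proof of Theorem 3.2

By the last line of (8), $\mathbf h^*$ minimizes $Q$. Lemma 3.1 applied to $Q$ shows that no $h_i^*$ equals $c$ and that

$$\mathbf 0=\nabla Q(\mathbf h^*)=\boldsymbol\alpha^*+\gamma\nabla L_{th}(\mathbf h^*).$$

The first three lines of (8), together with (5), now give $\nabla F(\mathbf w^*,b^*)=\mathbf 0$. By Lemma 3.1 applied to $F$, the point is a local minimizer. □

This finishes the proof of the main theorem. The remaining proofs concern Section 4.

### A.5. Proof of Theorem 4.1

By Theorem 3.2, $\alpha_i^*=-\gamma\ell_{th}'(h_i^*)$, which is nonzero exactly for $i\in V$. The formula for $\mathbf w^*$ is then the first line of (8).

Fix $i\in V$ and write $t=h_i^*$. Let $\mathbf u$ be $\mathbf h^*$ with $\lambda H'(t)$ added to its $i$th entry. From $Q(\mathbf u)\ge Q(\mathbf h^*)$ and $\ell_{th}\le1$ we get

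$$H(t)+\frac\lambda2H'(t)^2\le1.$$

The left side is strictly increasing for $t>0$. If $D<2$, it equals $1$ at $t_0=1+(\delta-\lambda)/2>\delta$. If $D\ge2$, it equals $1$ at $t_0=\sqrt{2\delta^2/D}\le\delta$. Thus $0<t\le t_0$. Since $y_i(\langle\mathbf w^*,\mathbf x_i\rangle+b^*)=1-t$, this is (11). □

### A.6. Proof of Lemma 4.1

By (3), the objective is the minimum of the strictly convex functions

$$q_1(u):=\lambda H(u)+\tfrac12(u-z)^2,\qquad q_2(u):=\lambda+\tfrac12(u-z)^2.$$

For $z\le0$, $0<z\le D$ and $z>D$, the value $p(z)$ is $z$, $\delta z/D$ and $z-\lambda$, respectively. Substitution gives $H'(p(z))=H_D'(z)$ and $q_1(p(z))=\lambda H_D(z)$. The first identity says that $q_1'(p(z))=0$. So $q_1$ has the unique minimizer $p(z)$, with value $\lambda H_D(z)$, while $q_2$ has the unique minimizer $z$, with value $\lambda$. The claim follows because $H_D(z)-1$ has the sign of $z-\tau$. □

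### A.7. Proof of Theorem 4.2

We pass to the limit as in [2]. Some set $J$ equals $J_k$ for infinitely many $k$, and we let $k\to\infty$ through these indices. The limits of $\mathbf s^k$ and $\boldsymbol\zeta^k$ satisfy

$$\mathbf s^*=\mathbf h^*-\boldsymbol\zeta^*-\kappa\boldsymbol\alpha^*.$$

The last line of (12) gives $\boldsymbol\zeta_J^*=\mathbf 0$ and $\boldsymbol\alpha_{\bar J}^*=\mathbf 0$. The first line gives $\mathbf h_{\bar J}^*=\mathbf s_{\bar J}^*$, and hence $\boldsymbol\zeta_{\bar J}^*=\mathbf 0$. So the limit is feasible and $\mathbf s^*=\mathbf h^*-\kappa\boldsymbol\alpha^*$. Using feasibility, $\boldsymbol\alpha_{\bar J}^*=\mathbf 0$ and $\|\mathbf y\|^2=m$, the second and third lines of (12) become $\mathbf w^*+G^\top\boldsymbol\alpha^*=\mathbf 0$ and $\langle\mathbf y,\boldsymbol\alpha^*\rangle=0$.

Since $p(z)=z$ for $z\le0$, Lemma 4.1 applied to each coordinate gives

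$$\lambda L_{th}(\mathbf h^{k+1})+\tfrac12\|\mathbf h^{k+1}-\mathbf s^k\|^2\le\lambda L_{th}(\mathbf u)+\tfrac12\|\mathbf u-\mathbf s^k\|^2\qquad\text{for all }\mathbf u.$$

By continuity this inequality passes to the limit, where it is the last line of (8). Theorem 3.2 then gives local minimality. □
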